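# Exact Recovery of Multidimensional Time Series from Arbitrary Missing Patterns in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for completing a time series of Hankel rank $r$ under an arbitrary missing pattern allow only a fraction $O(1/r)$ of the entries to be missing. Yet at prime length, any $2r$ entries determine the series. We close this gap up to a subpolynomial factor, assuming only that the amplitudes carry a small random perturbation. For a series with $N$ entries, a polynomial-time algorithm finds a completion of rank $rN^{o(1)}$, for every missing pattern and every set of frequencies. It returns the true series whenever the pattern identifies series of that rank. At prime length, any $rN^{o(1)}$ observations per channel suffice, wherever they lie. No incoherence, separation or conditioning assumption is used, and the guarantee extends to noisy data. The underlying theorem holds for sparse linear regression with an arbitrary design matrix, where the same guarantee for worst-case amplitudes would contradict standard complexity assumptions.

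## 1. Introduction

Gaps in measured time series are seldom random. Outages remove whole segments, and different sensors fail at different times. Shu, Li, Jin and Zhou [1], following work on convolution nuclear norms [2], treat such data by minimizing the tensor nuclear norm of a circular delay embedding. Their LRTC-TIDT model is exact when
$$\rho(\Omega)>1-\frac{k}{2\mu r_0(r_s+1)t}.\tag{1.1}$$
Here $\rho(\Omega)$ is the smallest observed fraction of a channel, $t$ is the length, and $k$ is the window. The parameters $\mu$, $r_0$ and $r_s$ are the incoherence, t-SVD rank and multi-rank sum of the embedding.

Condition (1.1) requires almost all of the data. So do the classical bound of Donoho and Stark [3] and its analogue for Hankel matrices [4], which tolerate a missing fraction of order $1/r$. Far fewer samples carry enough information: for prime $t$, any $2r$ samples determine a series with $r$ frequencies [5, 6]. However, the known decoders for a general pattern take time exponential in $r$ once a constant fraction of the data is missing. The central question is whether efficient recovery can approach the identifiability limit on *every* pattern.

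Earlier efficient methods restrict either the pattern or the frequencies. Prony's method uses consecutive samples, and compressed sensing uses random ones [5, 7]. Tropp [8] allows a fixed pattern of low coherence, with random frequencies and signs. The closest result is due to Chandrasekaran, Meka and Stavropoulos [9]. They obtain small prediction error for an arbitrary design matrix, provided that the support is random, with a sample size polynomial in the sparsity. Wipf and Rao [10] allow general dictionaries when the amplitudes lie on sufficiently separated scales.

**Table 1.** Polynomial-time guarantees for a univariate series of prime length $t$ with $r$ frequencies and $m$ observed entries.

| Result | Pattern | Frequencies | Amplitudes | Requirement |
|---|---|---|---|---|
| LRTC-TIDT [1] | arbitrary | incoherent embedding | arbitrary | (1.1) |
| Donoho–Stark [3] | arbitrary | arbitrary | arbitrary | $m>(1-\frac1{2r})t$ |
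| Prony | consecutive | arbitrary | arbitrary | $m\ge2r$ |
| Candès–Romberg–Tao [5] | random | arbitrary | arbitrary | $m\gtrsim r\log t$ |
| Tropp [8] | low coherence | random | random signs | $m\gtrsim r\log t$ |
| This work | arbitrary | arbitrary | slightly perturbed | $m\ge r\,t^{o(1)}$ |

We leave both the pattern and the frequencies to an adversary and perturb only the amplitudes, as in smoothed analysis [11]. There are three contributions.

- We prove exact recovery within a factor $N^{o(1)}$ of the identifiability limit of every pattern. For prime $t$, condition (1.1) is replaced by $\rho(\Omega)\ge r_sN^{o(1)}/t$.
- We prove a noisy guarantee with no assumption on the pattern. Under Gaussian noise of variance $\sigma^2$, the total squared error on the observed entries is $\sigma^2rN^{o(1)}$.
- We derive both from a theorem for arbitrary matrices, which loses a factor $\exp(O(\sqrt{\log N\log\log N}))$ in sparsity. For worst-case amplitudes, even the larger factor $2^{(\log N)^{1-\varepsilon}}$ is unattainable unless NP has randomized quasi-polynomial algorithms [12]. See also [13, 14].

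Section 2 fixes notation and Section 3 explains the method. Section 4 states the guarantees and Section 5 gives the algorithm. Sections 6 and 7 discuss scope and conclude. The main proof is in Appendix A.

## 2. Preliminaries

### 2.1 Temporal Hankel Rank and Fourier Modes

A time series is a tensor $\mathcal M\in\mathbb R^{t\times n_1\times\cdots\times n_p}$, with $p\ge 0$ and $N=tn_1\cdots n_p\ge3$ entries. Its temporal fibers are called channels. The transform of [1] is
$$\mathcal H_k(\mathcal M)(i,j,\cdot)=k^{-1/2}\mathcal M(i+j \bmod t,\cdot),\qquad 0\le i<t,\quad 0\le j<k.$$
A discrete Fourier transform (DFT) along the last $p$ modes turns this tensor into a family of $t\times k$ slices. Their largest rank is the t-SVD rank $r_0$, and the sum of their ranks is the multi-rank sum $r_s$.

Let $\{\phi_u\}_{u=1}^N$ be the orthonormal basis of cosines and sines on $\mathbb Z_t\times\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_p}$. A series *has $r$ modes* if exactly $r$ of its coefficients in this basis are nonzero.

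**Lemma 2.1.** If $\mathcal M$ has $r$ modes, then $r_s\le2r$. If moreover $r_0<k$ or $k=t$, then $r\le r_s$.

*Proof.* Suppose a slice involves $j$ temporal frequencies. It is the product of a $t\times j$ Vandermonde matrix of full column rank, an invertible diagonal matrix, and a $j\times k$ Vandermonde matrix. Its rank is therefore $\min(j,k)$. The sum of $j$ over all slices counts the nonzero DFT coefficients of $\mathcal M$, and this count lies between $r$ and $2r$. ∎

Thus the low-rank series of [1] are the series with few modes.

### 2.2 Recovery from an Arbitrary Missing Pattern

Let $\Omega$ be a fixed set of $m$ entries, and let $\mathcal P_\Omega$ be the restriction to $\Omega$. We observe $\mathcal P_\Omega(\mathcal M+\mathcal E)$, where $\mathcal E$ is noise. Writing $\mathcal M=\sum_ux_u\phi_u$ gives
$$y=Ax+e,\qquad a_u=\mathcal P_\Omega\phi_u,\qquad \|a_u\|\le1,\tag{2.1}$$
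where $a_u$ is the $u$-th column of $A$. Zero columns are discarded. For a set $F$ of columns, $\Pi_F$ is the orthogonal projection onto their span. We put
$$\|e\|_{(K)}=\max_{|F|\le K}\|\Pi_Fe\|\le\|e\|.$$

We use two published results.

**Fact 2.2** (Chebotarev; see [6]). If $t$ is prime, a nonzero function on $\mathbb Z_t$ with at most $j$ nonzero DFT coefficients has at most $j-1$ zeros.

**Fact 2.3** (matrix Chernoff bound [15]). Let independent positive semidefinite $m\times m$ matrices have norm at most $1/b$, and let their sum have expectation $I$. Then the sum is $\succeq I/2$ with probability at least $1-me^{-b/8}$.

## 3. Methodology

### 3.1 Balanced Coordinates

For a general pattern, the columns of $A$ can be nearly parallel, so their correlations with $y$ reveal little. We remove this obstacle by a change of coordinates.

Each column has a *weight* $q_u\in(0,1]$ and a *scale* $d_u>0$. Both start at $1/N$ and never decrease. Define
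$$G=\sum_ud_ua_ua_u^\top,\qquad T=(I+G)^{-1/2},\qquad v_u=\frac{Ta_u}{\|Ta_u\|},\qquad \tau_u=d_u\|Ta_u\|^2<1.$$

**Definition 3.1** (Balancing). Fix a cap $\Delta\ge1$, and call $u$ *saturated* if $d_u\ge\Delta$. To *balance* is to repeat the following step as long as possible: choose the first unsaturated $u$ with $\tau_u<q_u$, and double $d_u$.

**Lemma 3.2.** At all times $\tau_u\le2q_u$, and $\|Tf\|$ never increases for a fixed vector $f$. A saturated column has $\|Ta_u\|\le\Delta^{-1/2}$. After balancing, every column with $q_u=1$ is saturated, and
$$\sum_{u\text{ unsaturated}}q_u\langle v_u,f\rangle^2\le\|f\|^2\qquad\text{for all }f.\tag{3.1}$$

*Proof.* Initially $\tau_u\le1/N$. Doubling $d_u$ decreases $T^2$ in the semidefinite order. It therefore at most doubles $\tau_u$ and does not increase any other $\tau_w$. The two claims about saturation follow from $\tau_u<1$. Finally, unsaturated columns have $q_u\le\tau_u$ after balancing, and $\sum_u\tau_uv_uv_u^\top=TGT\preceq I$. ∎

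The $\tau_u$ are ridge leverage scores [16]. Balancing is a regularized, monotone version of Forster's transform [17].

### 3.2 Reweighting and Cancellation

This subsection gives the intuition for the algorithm.

By (3.1), the columns that correlate strongly with $Ty$ have small total weight. We can afford to multiply their weights by a factor $L$ and balance again, as in Clarkson's reweighting method [18]. A true column is saturated after $\log N/\log L$ such promotions.

The method stalls if the true columns nearly cancel in $Ty$, because then none of them need correlate with it. Random amplitudes make cancellation unlikely for a fixed $T$. The difficulty is that $T$ is computed from $y$ and can adapt to the amplitudes.

We limit this adaptation in two ways. First, columns are selected by the exponential mechanism [19]. Second, every column that overlaps a selected one is given a chance of promotion. As a result, the algorithm can learn little about an amplitude without promoting its column. The use of privacy to control adaptivity comes from [20]. Charging the loss only to the affected coordinates is in the spirit of [21].

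## 4. Recovery Theory

### 4.1 Identifiability of a Pattern

**Definition 4.1.** Let $\gamma_K(\Omega)$ be the minimum of $\|\mathcal P_\Omega\mathcal Z\|_F$ over series $\mathcal Z$ with $\|\mathcal Z\|_F=1$ and at most $K$ modes.

The condition $\gamma_{2K}(\Omega)>0$ says that distinct series with at most $K$ modes differ somewhere on $\Omega$. Any method that recovers all such series needs it, whatever its running time.

### 4.2 Smoothed Amplitudes

**Definition 4.2.** Let $\kappa\ge1$. A random vector $x$ is *$\kappa$-smoothed with $r$ modes* if it vanishes outside a fixed set $S$ of size $r\ge1$, and its entries on $S$ are independent with
$$x_u\sim N(\xi_u,\sigma_u^2),\qquad \sigma_u>0,\qquad |\xi_u|\le\kappa\sigma_u.$$
The same term applies to the series $\sum_ux_u\phi_u$.

The set $S$, the means and the variances are arbitrary and unknown to the algorithm. Multiplying the amplitudes of any fixed series by independent factors $N(1,10^{-4})$ gives a $100$-smoothed series. Centered Gaussian amplitudes give $\kappa=1$.

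### 4.3 Main Results

Throughout,
$$\Lambda=\exp\big(C\sqrt{\ln N\,\ln\ln N}\big)=N^{o(1)},$$
where $C$ is an absolute constant. The algorithm receives an integer $K\ge\kappa r\Lambda$ and a bound $B\ge\sum_{u\in S}\sigma_u$. Probabilities are over the amplitudes and the algorithm's own randomness.

**Theorem 4.3** (Exact recovery). Let $\mathcal M$ be $\kappa$-smoothed with $r$ modes, and let $\Omega$ be any pattern with $\gamma_{2K}(\Omega)>0$. Given $\mathcal P_\Omega\mathcal M$ and a number $0<\sigma_-\le\min_{u\in S}\sigma_u$, Algorithm 1 returns $\mathcal M$ with probability at least $1-2e^{-\sqrt{\ln N}}$. It uses $\operatorname{poly}(N,\log(B/\sigma_-))$ operations.

**Corollary 4.4.** If $t$ is prime, the conclusion of Theorem 4.3 holds for every pattern with
$$\rho(\Omega)\ge4K/t.$$

For a univariate series and fixed $\kappa$, this requires $r\,t^{o(1)}$ samples in arbitrary positions. At least $r$ samples are needed even when the frequencies are known.

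**Theorem 4.5** (Noisy recovery). Let $\mathcal M$ be $\kappa$-smoothed with $r$ modes, and let $\Omega$ be any pattern. Suppose the noise is independent of $\mathcal M$ and satisfies $\|e\|_{(K)}\le\delta$, where $\delta>0$. With probability at least $1-e^{-\sqrt{\ln N}}$, Algorithm 1 returns a series $\hat{\mathcal M}$ with at most $K$ modes such that
$$\|\mathcal P_\Omega(\hat{\mathcal M}-\mathcal M)\|_F\le12\delta,\qquad \gamma_{2K}(\Omega)\,\|\hat{\mathcal M}-\mathcal M\|_F\le12\delta.$$

For independent $N(0,\sigma^2)$ noise, a chi-square bound and a union bound over $F$ allow $\delta=O(\sigma\sqrt{K\log N})$ with probability at least $1-1/N$. This gives the rate stated in the introduction.

These results follow from one theorem about arbitrary matrices.

**Theorem 4.6** (Arbitrary designs). Let $A$ be a real matrix with at most $N$ rows and at most $N$ columns, each column nonzero and of norm at most $1$. Let $x$ be $\kappa$-smoothed with $r$ modes. Let $y=Ax+e$, where $e$ is independent of $x$ and $\|e\|_{(K)}\le\delta$ with $\delta>0$. With probability at least $1-e^{-\sqrt{\ln N}}$, Algorithm 1 returns the least-squares fit $\hat x$ on a set of at most $K$ columns, and
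$$\|A(\hat x-x)\|\le12\delta.$$
It uses $\operatorname{poly}(N,\log(2+B/\delta))$ operations.

*Proof.* See Appendix A, and Section 5.2 for the operation count. ∎

*Proof of Theorem 4.5.* Apply Theorem 4.6 to (2.1). The difference $\hat{\mathcal M}-\mathcal M$ has at most $2K$ modes. ∎

*Proof of Theorem 4.3.* We first show that $\gamma_{2K}>0$ implies $\gamma_{2K}\ge(4N)^{-2N^2}$.

Rescale the $\phi_u$, by factors at most $2\sqrt N$, so that their entries have the form $2\cos(2\pi j/N)$ or $2\sin(2\pi j/N)$. These are algebraic integers in a common field of degree at most $2N$, and all their conjugates lie in $[-2,2]$. The Gram determinant of linearly independent rescaled columns is a nonzero algebraic integer. By Hadamard's inequality, its conjugates are at most $(4N)^N$ in modulus. Their product has modulus at least $1$, so the determinant is at least $(4N)^{-2N^2}$. Every eigenvalue of the Gram matrix is at most $4N^2$. Hence $\gamma_{2K}^2\ge(4N)^{-2N^2-2N-1}$, which proves the claim.

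Now apply Theorem 4.5 with $e=0$ and $\delta=\sigma_-(4N)^{-2N^2}/(13N^3)$. It gives $\|\hat{\mathcal M}-\mathcal M\|_F<\sigma_-/N^3$. With probability at least $1-N^{-2}$, all $u\in S$ have $|x_u|\ge\sigma_-/N^3$. The selected columns then include $S$, so the least-squares residual is zero. Since $\gamma_{2K}>0$, we conclude that $\hat{\mathcal M}=\mathcal M$. ∎

*Proof of Corollary 4.4.* Let $\mathcal Z$ have at most $2K$ modes and vanish on $\Omega$. Each channel has at most $4K$ temporal frequencies and at least $4K$ zeros. By Fact 2.2, $\mathcal Z=0$. ∎

## 5. Recovery Algorithm

### 5.1 Reweighted Randomized Pursuit

Set
$$b=\lceil100\ln N\rceil,\qquad J=\Big\lceil\sqrt{\ln N/\ln\ln N}\Big\rceil,\qquad L=N^{1/J},\qquad \beta=8\sqrt b,\qquad \Gamma=32b^4.$$

> **Algorithm 1.** Input: $A,y,K,B,\delta$.
>
> If $K\ge N$, return the least-squares fit on all columns. Otherwise set $s=\lfloor K/(7b)\rfloor$, $\Delta=\max\{1,(2NB/\delta)^2\}$ and $q_u=d_u=1/N$, and balance. Perform $s$ rounds, each starting with no column marked.
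>
> 1. Let $c_u=\langle v_u,Ty\rangle$. If all $c_u$ vanish, skip the remaining rounds. Draw $\theta>0$ with $\theta^2$ uniform on $(0,\max_uc_u^2]$. Draw $g\sim N(0,I)$ and put $\psi=Ty/\theta+g/\beta$.
> 2. Set $f=0$ and repeat at most $s$ times:
>    - Draw $w$ from the list consisting of $0$ and all $\pm v_u$. The entry $0$ has unnormalized probability $1$. Every other entry has unnormalized probability $\exp\big(b(\langle w,\psi-f\rangle-2)\big)$.
>    - If $w=0$, end the loop. Otherwise replace $f$ by $f+w$, and give each column $u$ a *random mark*, independently, with probability $1-e^{-\Gamma\langle w,v_u\rangle^2}$.
> 3. Also mark every $u$ with $|\langle v_u,f\rangle|\ge1$.
> 4. Replace $q_u$ by $\min(1,Lq_u)$ for all marked unsaturated $u$, unless this would make $\sum_uq_u>s$. Balance.
>
> Finally, put each $u$ in $F$ independently with probability $p_u=\min(1,b\tau_u)$. Return the least-squares fit of $y$ on the columns in $F$.

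### 5.2 Computational Complexity Analysis

We count operations on real numbers, including square roots, exponentials, and uniform and Gaussian draws. Each $d_u$ doubles at most $1+\log_2(N\Delta)$ times. There are at most $N$ rounds, with at most $N$ draws of $w$ in each. Multiplying $T$ on the left by an orthogonal matrix does not change the law of the output, so an inverse Cholesky factor of $I+G$ can be used in its place. The total cost is polynomial in $N$ and $\log\Delta$, independently of the conditioning of $A$.

## 6. Discussion

### 6.1 The Nuclear Norm Does Not Attain This Guarantee

Perturbing the amplitudes does not by itself rescue the convex program. Take $p=0$ and $k=t$, so that the LRTC-TIDT objective is proportional to the $\ell_1$ norm of the DFT. Remove the entries $|j|<h$, where $10\le h<t/2$, and let $\mathcal Z_j=(1-|j|/h)_+$.

The unnormalized DFT of $\mathcal Z$ is nonnegative, sums to $t$, and is at most $t^2/(4h\omega^2)$ for $0<|\omega|\le t/2$. Its mass on $|\omega|>\lceil4t/h\rceil$ is therefore at most $t/8$. Form $\mathcal M$ by deleting those frequencies and multiplying the remaining amplitudes by independent factors $N(1,10^{-2})$.

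By Markov's inequality, the perturbation has Fourier $\ell_1$ norm at most $t/5$ with probability at least $0.6$. In that case $\mathcal M-\mathcal Z$ is feasible and has Fourier $\ell_1$ norm at most $t/8+t/5$, while that of $\mathcal M$ is at least $7t/8-t/5$. The program fails although only a fraction $O(1/r)$ of the data is missing.

### 6.2 Scope of the Results

The results are asymptotic. The constants are large and no experiments are reported. Frequencies lie on the DFT grid, as the circular model of [1] requires, although Theorem 4.6 allows any other finite dictionary.

For a badly placed pattern, $\gamma_{2K}(\Omega)$ can be tiny, and noise is then strongly amplified on the missing entries. Every method suffers amplification of this order in the worst case over series with $K$ modes.

## 7. Conclusion

For slightly perturbed amplitudes, every missing pattern admits polynomial-time exact recovery up to a factor $N^{o(1)}$ from its identifiability limit. Neither random sampling nor incoherence is needed. Whether $\Lambda$ can be reduced to a power of $\log N$ remains open.

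## Appendix A. Proof of Theorem 4.6

After two elementary inequalities, the proof has four parts. We control the final column selection and the noise, introduce an auxiliary process, bound what it learns about each amplitude, and count the rounds.

Condition on $e$. If $K\ge N$, the error is at most $\|e\|_{(K)}\le\delta$. So assume $K<N$. By enlarging $C$, we may also assume that $N$ is large. Put
$$Z=\kappa b,\qquad R_*=r\,b^{5J}L,\qquad \nu=\lceil230\,ZbR_*\rceil.$$
Both $L$ and $b^J$ are $\exp(O(\sqrt{\ln N\ln\ln N}))$. We can therefore choose $C$ so that
$$70\,b^5L^2\nu\le s<N.\tag{A.1}$$
In particular, $r$, $Z$, $R_*$ and $\nu$ are at most $s$.

A *state* is the pair $(q,d)$ after balancing. Every state has $\sum_uq_u\le s$, and hence $\sum_u\tau_u\le2s$.

### A.1 Two Elementary Inequalities

**Lemma A.1.** Let $\zeta_j\in[0,1]$ be adapted to a filtration, with conditional means $\bar\zeta_j$ given the past. With probability at least $1-2e^{-b}$, all partial sums satisfy
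$$\sum\zeta_j\le2\sum\bar\zeta_j+b,\qquad \sum\bar\zeta_j\le2\sum\zeta_j+2b.$$

*Proof.* By convexity, $\exp\sum(\zeta_j-2\bar\zeta_j)$ and $\exp\sum(\bar\zeta_j/2-\zeta_j)$ are supermartingales. Apply the maximal inequality for nonnegative supermartingales. ∎

**Lemma A.2.** If $\zeta$ takes finitely many real values and $b\ge3$, then
$$\mathbb Ee^{b\zeta}\le\big(\mathbb Ee^{\zeta+2b^2\zeta^2}\big)^b.$$

*Proof.* We claim that pointwise
$$b\big(e^{\zeta+2b^2\zeta^2}-1-\zeta\big)\ge e^{b^2\zeta^2}-1.$$
For $\zeta\ge-1$, the bracket is at least $e^\zeta(e^{2b^2\zeta^2}-1)$, and $be^\zeta\ge1$. For $\zeta<-1$, the bracket is at least $e^{\zeta+2b^2\zeta^2}\ge e^{b^2\zeta^2}$.

Combining the claim with the standard inequality $e^a\le a+e^{a^2}$ gives $e^{b\zeta}\le1+b(e^{\zeta+2b^2\zeta^2}-1)$. Take expectations and use Bernoulli's inequality. ∎

### A.2 Column Selection and Noise

The first lemma is the usual ridge leverage sampling argument [16].

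**Lemma A.3.** Draw $F$ from any state as in Algorithm 1. With probability at least $1-2Ne^{-b/8}$, we have $|F|\le5bs$ and $\Pi_F^\perp G\Pi_F^\perp\preceq I$. In that case $\|\Pi_F^\perp f\|\le\sqrt2\,\|Tf\|$ for all $f$.

*Proof.* The size bound follows from $\mathbb E|F|\le2bs$ and Lemma A.1. Let $G'=\sum_{u\in F}(d_u/p_u)a_ua_u^\top$. Then
$$T(I+G')T=T^2+\sum_{u\in F}(\tau_u/p_u)v_uv_u^\top$$
has expectation $I$. Its random terms have norm at most $1/b$, and its deterministic terms can be split into pieces that small. Fact 2.3 gives $I+G\preceq2(I+G')$. Compressing by $\Pi_F^\perp$ proves the matrix inequality. Finally,
$$\|\Pi_F^\perp f\|^2\le\|T^{-1}\Pi_F^\perp f\|\,\|Tf\|\le\sqrt2\,\|\Pi_F^\perp f\|\,\|Tf\|.\qquad∎$$

**Lemma A.4.** In every state, $|\langle Te,f\rangle|\le3\delta\|f\|$ for every linear combination $f$ of at most $s$ of the $v_u$.

*Proof.* Start with a set $F$ satisfying the conclusion of Lemma A.3, and add the columns used by $f$. Then keep adding any column that raises $\|\Pi_Fe\|^2$ by more than $\delta^2/s$. Since $5bs+2s\le K$ and $\|e\|_{(K)}\le\delta$, there are fewer than $s$ such additions. The final projection $\Pi$ satisfies
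$$\|\Pi e\|\le\delta,\qquad \langle\Pi^\perp a_u,e\rangle^2\le(\delta^2/s)\|\Pi^\perp a_u\|^2\quad\text{for all }u.$$

Let $\ell_i$ be the ordered eigenvalues of $G$. The $i$-th eigenvalue of $\Pi^\perp G\Pi^\perp$ is at most $\min(1,\ell_i)\le2\ell_i/(1+\ell_i)$. Its trace is thus at most $2\sum_u\tau_u\le4s$. Multiplying the last display by $d_u$ and summing gives $\|G^{1/2}\Pi^\perp e\|\le2\delta$.

Put $f'=Tf$. The vector $(I+G)f'=T^{-1}f$ lies in the range of $\Pi$, so $\Pi^\perp f'=-\Pi^\perp Gf'$. Consequently
$$|\langle Te,f\rangle|=|\langle\Pi e,f'\rangle-\langle\Pi^\perp e,Gf'\rangle|\le\delta\|f'\|+2\delta\|G^{1/2}f'\|.$$
The lemma follows from $\|f'\|^2+\|G^{1/2}f'\|^2=\|f\|^2$. ∎

For $u\in S$, write $z_u=x_u/\sigma_u$ and $\alpha_u=\sigma_u\|Ta_u\|$. Then $TAx=\sum_{u\in S}z_u\alpha_uv_u$. Call $u\in S$ *live* if it is unsaturated. Define
$$E=\|TAx\|,\qquad D=E+3\delta,\qquad W=4Z\sum_{u\text{ live}}\alpha_u.$$
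Lemma A.4 gives
$$|\langle Ty,f\rangle|\le D\|f\|\tag{A.2}$$
for combinations $f$ of at most $s$ of the $v_u$. In particular, $|c_u|\le D$ for every column.

Call a state *active* if $E>8\delta$ and $\max_{u\in S}|z_u|\le Z$.

**Lemma A.5.** In an active state,
$$D^2\le4Z\sum_{u\text{ live}}\alpha_u|c_u|,\qquad 0<\max_u|c_u|\le D\le W.\tag{A.3}$$

*Proof.* We have $\|x\|_1\le NB$. By Lemma 3.2, the saturated indices of $S$ satisfy $\sum|z_u|\alpha_u\le\delta/2$. Lemma A.4 then yields
$$E^2-3\delta E\le\langle Ty,TAx\rangle\le Z\sum_{u\text{ live}}\alpha_u|c_u|+\delta D/2.$$
Since $\delta<E/8$ and $D\le11E/8$,
$$Z\sum_{u\text{ live}}\alpha_u|c_u|\ge\tfrac{69}{128}E^2\ge\tfrac14D^2.$$
The remaining claims follow from this and $|c_u|\le D$. ∎

### A.3 The Auxiliary Process

The range of $\theta$ in Algorithm 1 depends on the amplitudes. To remove this dependence, consider the *auxiliary process*, which performs the same rounds but draws $\theta^2$ uniformly from $(0,W^2]$. It runs for $N^4$ rounds or until no live index remains, and has no other stopping rule. Note that $W$ is determined by the state and fixed parameters.

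We will show that, with high probability, its extra rounds change nothing. First we study it on its own.

### A.4 Control of Cancellation

Fix $u\in S$ and condition on all the other amplitudes. In this subsection we consider only the rounds that start with $u$ live. In such a round $j$, put
$$\lambda_j=\alpha_u/\theta,\qquad h_j=\langle v_u,\psi\rangle.$$
Call the round a *visit* if $|h_j|>4$ or $u$ receives a random mark.

The *history* consists of the values of $\theta$ and $\psi$, the draws $w$, and the marks. It excludes $z_u$ and $g$. The amplitude $z_u$ enters the history only through
$$\psi=\lambda_jz_uv_u+(\text{a known vector})+g/\beta.$$
Given the history up to any stopping time, $z_u$ is therefore Gaussian with variance $1/P$, where
$$P=1+\beta^2\sum_j\lambda_j^2.$$
Also, since $\alpha_u\le W$,
$$\Pr[\lambda_j\ge\lambda\mid\text{past}]\le\lambda^{-2}(\alpha_u/W)^2,\quad\text{with equality for }\lambda\ge1.\tag{A.4}$$

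A *phase* starts at the beginning or just after a visit. It ends with the next visit, or when the rounds under consideration end. The following lemma is the key step.

**Lemma A.6.** Condition on the history at the start of a phase, and let $P$ be its value then. For $1\le\lambda\le2^b$, the probability that the phase contains a round which has $\lambda_j\ge\lambda$ and is not a visit is at most $8\sqrt P/\lambda$.

*Proof.* Let $j_*$ be the first subsequent round with $\lambda_j\ge\lambda$. We must bound the probability that $j_*$ exists and that no visit occurs up to and including $j_*$.

Define a reference law $\mathbb Q$ by making three changes to step 2:

- replace $\psi$ by $\psi-h_jv_u$;
- multiply the unnormalized probability of each $w$ by $e^{-\Gamma\langle w,v_u\rangle^2}$;
- never give $u$ a random mark.

Everything else is unchanged, including the conditional law of $z_u$ at the start of the phase.

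The vector $\psi-h_jv_u$ does not involve $z_u$. Under $\mathbb Q$, the states and the values of $\theta$ and $g$ are thus jointly independent of $z_u$. Given these variables, the condition $|h_{j_*}|\le4$ confines $z_u$ to an interval of length at most $8/\lambda$. Hence
$$\mathbb Q[\,j_*\text{ exists and }|h_{j_*}|\le4\,]\le4\sqrt P/\lambda.\tag{A.5}$$

Now compare the two laws at one draw in a round with $|h_j|\le4$. Write $\eta=\langle w,v_u\rangle$ and $\zeta=bh_j\eta$; both vanish for $w=0$. Divide the true probability of drawing $w$ and giving $u$ no random mark by the $\mathbb Q$-probability of drawing $w$. The ratio is
$$\frac{e^\zeta}{\mathbb E_{\mathbb Q}\,e^{\zeta+\Gamma\eta^2}},$$
where the expectation is over this draw alone. We have $\Gamma\eta^2=32b^4\eta^2\ge2b^2\zeta^2$. By Lemma A.2, the ratio has conditional $b$-th moment at most $1$ under $\mathbb Q$.

Let $\Phi$ be the product of these ratios through round $j_*$, set to zero as soon as some $|h_j|>4$. Its $b$-th power is a stopped nonnegative supermartingale, so $\mathbb E_{\mathbb Q}\Phi^b\le1$. By Hölder's inequality and (A.5), the required probability is
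$$\mathbb E_{\mathbb Q}\big[\Phi\,\mathbf 1\{j_*\text{ exists},\ |h_{j_*}|\le4\}\big]\le\big(4\sqrt P/\lambda\big)^{1-1/b}\le8\sqrt P/\lambda.$$
The last step uses $P\ge1$ and $\lambda^{1/b}\le2$. ∎

**Lemma A.7.** In the same setting, let $V$ be the largest $\lambda_j$ in the phase, clipped to $[1,2^b]$. Set $V=1$ for an empty phase. Then
$$\mathbb EV\le34\,b\min(\sqrt P,2^b).$$

*Proof.* Fix an integer $0\le l\le b$. Suppose some round of the phase has $\lambda_j\ge2^l$, and take the first such round. Let $i\ge0$ be least such that this is also the first round with $\lambda_j\ge2^i$.

If $i\ge1$, the first round with $\lambda_j\ge2^{i-1}$ came earlier and was not a visit. By Lemma A.6, such a non-visit occurs with probability at most $16\sqrt P\,2^{-i}$. By (A.4), after any stopping time, the next value of $\lambda_j$ that reaches $2^i$ also reaches $2^l$ with probability at most $4^{i-l}$. Summing over $i$, the probability that some round of the phase has $\lambda_j\ge2^l$ is at most
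$$4^{-l}+\sum_{i=1}^l16\sqrt P\,2^{-i}4^{i-l}\le33\sqrt P\,2^{-l}.$$
Multiplying by $2^l$ and summing over $0\le l<b$ gives $\mathbb EV\le1+33b\sqrt P$. Also $V\le2^b$. ∎

At any time, let $R$ be the largest $\lambda_j$ so far, clipped to $[1,2^b]$, with $R=1$ initially. Let $X=\sum_j(\alpha_u/W)^2$ over the same rounds.

**Lemma A.8.** With probability at least $1-6be^{-b}$, at all times when $R<2^b$,
$$X\le8bR^2,\qquad \sqrt P\le100\,b^{3/2}R.\tag{A.6}$$

*Proof.* For each integer $|i|\le b$, let $N_i$ count the rounds with $\lambda_j\ge2^i$. Lemma A.1 and (A.4) give, with the stated probability,
$$N_i\le2\cdot4^{-i}X+b\quad(|i|\le b),\qquad 4^{-i}X\le2N_i+2b\quad(0\le i\le b).$$
Choose $i$ with $2^{i-1}\le R<2^i$. Then $N_i=0$, so $X\le8bR^2$. Next,
$$\sum_j\lambda_j^2\le N^44^{-b}+\sum_{i\ge-b,\ 2^i\le R}4^{i+1}N_i\le1+2b(8X+4bR^2)\le137\,b^2R^2.$$
The bound on $P$ follows because $\beta^2=64b$. ∎

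**Lemma A.9.** Let $R_u$ be the value of $R$ after the first $J$ phases. Then $\mathbb ER_u\le b^{5J}$.

*Proof.* Let $R^{(i)}$ be the value after $i$ phases. Lemmas A.7 and A.8 give
$$\mathbb ER^{(i+1)}\le\mathbb ER^{(i)}+34b\big(100\,b^{3/2}\,\mathbb ER^{(i)}+2^b\cdot6be^{-b}\big)\le b^5\,\mathbb ER^{(i)},$$
since $b\ge100$ and $R^{(i)}\ge1$. Iterate from $R^{(0)}=1$. ∎

### A.5 Counting the Rounds

Call a round of the auxiliary process *active* if it starts in an active state. These rounds form an initial segment, because $E$ never increases.

Call an active round *effective* if $\theta\le D$, and then put $U=\theta^2/D^2$. By (A.3), given the amplitudes and the past, an active round is effective with probability $(D/W)^2$. The successive values $U_1,U_2,\dots$ are independent and uniform on $(0,1]$. If necessary, extend this sequence by fresh uniform variables.

Consider the following events.

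**(a)** All $|z_u|\le Z$. In every round, $|\langle v_u,g\rangle|\le\beta/4$ for every column.

**(b)** Every nonzero draw has $\langle w,\psi-f\rangle\ge3/2$. Zero is drawn only when $\max_u|\langle v_u,\psi-f\rangle|\le3$.

**(c)** The conclusion of Lemma A.8 holds for every $u\in S$. The conclusion of Lemma A.1 holds, in the filtration that includes the amplitudes, for each of these sequences:

- the variables $q_u\mathbf 1\{u\text{ receives a random mark}\}$, over all draws and unsaturated $u$;
- the indicators of effective rounds;
- for each $u\in S$, the indicators of active rounds in which $u$ is live and $\theta\le|c_u|/5$.

**(d)** $\sum_{u\in S}R_u\le R_*$.

**(e)** $\sum_{i\le\nu}1/U_i\le\nu bL$.

There are at most $N^5$ draws, and each violates (b) with probability at most $2Ne^{-b/2}+e^{-b}$. Together with Gaussian tail bounds and Lemmas A.1 and A.8, this shows that (a)–(c) fail with probability at most $N^{-2}$.

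Event (d) fails with probability at most $1/L$, by Lemma A.9 and Markov's inequality. Event (e) fails with probability at most $\nu e^{-b}+1/L$, because $\mathbb E[U^{-1};\,U\ge e^{-b}]=b$.

Assume from now on that (a)–(e) hold. Call an active round *early* if fewer than $\nu$ effective rounds precede it.

**Step 1: rounds with large $\theta$ do nothing.** Suppose $\theta>\max_u|c_u|$. By (a), all $|\langle v_u,\psi\rangle|\le5/4$. By (b), the first draw is zero. There are no marks, no visits, and no change of state. This covers every active round that is not effective.

**Step 2: early rounds respect the weight limit.** Consider an early effective round. By (a) and (b), each nonzero draw has $\langle w,Ty/\theta-f\rangle\ge5/4$. It therefore lowers $\|Ty/\theta-f\|^2$ by at least $1$. After $i\le s$ nonzero draws, (A.2) gives
$$i\le2\langle Ty/\theta,f\rangle-\|f\|^2\le2\|f\|/\sqrt U-\|f\|^2.$$
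Thus $i\le1/U$ and $\|f\|^2\le4/U$. By (e) and (A.1), $1/U<s$, so the loop ends by drawing zero.

By (3.1), the unsaturated columns marked in step 3 of the algorithm have total weight at most $4/U$. For each nonzero draw, the randomly marked unsaturated columns have expected total weight at most $\Gamma$. By (c) and (e), the total weight proposed in any early round is at most
$$1+L\big((4+2\Gamma)\nu bL+b\big)\le70\,b^5L^2\nu\le s.$$
No update is refused in an early round.

**Step 3: visits are promotions.** Suppose an early round is a visit for a live $u$. Then $u$ is marked. Indeed, either it has a random mark, or $|\langle v_u,\psi\rangle|>4$ and (b) forces $|\langle v_u,f\rangle|>1$ when the loop ends.

After $J$ such visits $q_u=1$, so $u$ is saturated. Hence all early rounds in which $u$ is live belong to its first $J$ phases. By (d), $R_u\le R_*<2^b$. Summing over these rounds and using (A.6),
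$$\sum(\alpha_u/W)^2\le8bR_u^2.\tag{A.7}$$

By (a), such a round is a visit whenever $\theta\le|c_u|/5$. This event has conditional probability $c_u^2/(25W^2)$ and occurs at most $J$ times. Event (c) therefore gives, over the same rounds,
$$\sum(c_u/W)^2\le25(2J+2b)\le100b.\tag{A.8}$$

**Step 4: the error falls to $8\delta$.** Combine (A.3), (A.7) and (A.8) with the Cauchy–Schwarz inequality:
$$\sum_{\text{early rounds}}(D/W)^2\le4Z\sum_{u\in S}\sqrt{8bR_u^2\cdot100b}\le114\,ZbR_*.$$
By (c), there are at most $228\,ZbR_*+b<\nu$ early effective rounds. So a $\nu$-th effective round never occurs, and every active round is early.

In each active round, some live $u$ has $\alpha_u/W\ge1/(4Zr)$. By (A.7), the number of active rounds is at most
$$16Z^2r^2\cdot8bR_*^2\le r^2\nu^2<N^4.$$
An active state always has a live index, by (A.3). The process therefore reaches a state with $E\le8\delta$, after fewer than $\nu$ effective rounds.

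**Step 5: return to Algorithm 1.** In an active state, $0<\max_u|c_u|\le W$. Conditional on $\theta\le\max_u|c_u|$, an auxiliary round has exactly the law of a round of Algorithm 1.

Couple the two processes by giving the algorithm these rounds for as long as their states agree and are active, and fresh randomness afterwards. By Step 1, the omitted rounds leave the state unchanged. Every retained round is effective. So the algorithm reaches $E\le8\delta$ within $\nu\le s$ rounds, and later rounds cannot increase $E$.

Lemma A.3 now gives $|F|\le K$ and
$$\|A(\hat x-x)\|^2=\|\Pi_F^\perp Ax\|^2+\|\Pi_Fe\|^2\le2(8\delta)^2+\delta^2\le(12\delta)^2.$$
The total failure probability is at most $2/L+1/N$. For large $N$, this is at most $e^{-\sqrt{\ln N}}$. ∎
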